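# Recalibrating Multiclass Forecasts Against an Adversary in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online recalibrator turns the forecasts of a black-box model into calibrated forecasts that are almost as accurate, even on adversarial data. With $K$ classes, existing methods need a number of rounds exponential in $K$. We show that polynomially many rounds suffice at every fixed accuracy $\epsilon$, for all Lipschitz proper losses at once. The algorithm only samples labels from the model. It uses $K^{O(1/\epsilon^2)}$ rounds, and we prove that the order of this exponent is optimal. We then determine which losses admit efficient recalibration. Among bounded proper losses that treat the labels symmetrically, they are exactly those whose Bayes risk can be approximated by that of a Lipschitz proper loss. The log loss does require exponentially many rounds, and we compute its optimal regret up to an additive $o(1)$.

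## 1 Introduction

A model's probabilities are most useful when they can be taken at face value. Kuleshov and Ermon (2017) showed that this can be arranged with no assumption on the data. Their algorithm converts any stream of forecasts into a calibrated stream that is nearly as accurate under every Lipschitz proper loss. They also showed that no such conversion exists for improper losses.

With $K$ classes, their method needs $(1/\epsilon)^{O(K)}$ rounds, and they argued that an exponential cost is unavoidable. This paper shows that it is avoidable under their own assumptions on the loss. It also shows that the Lipschitz assumption, which looks like a technical convenience, is what separates the polynomial cases from the rest.

**Background.** The method of Kuleshov and Ermon sorts the model's forecasts into the cells of a grid and runs a calibration subroutine in each cell. Both the subroutine and the grid were exponential in $K$. Peng (2025) and later authors made the subroutine polynomial. The grid remains an obstacle, because every fine $\ell_1$-net of the simplex has exponentially many points.

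**Sampling in place of binning.** We draw $n$ labels from the model's forecast $q$ and use their empirical distribution $z$ as the bucket. When $n\ll K$, the vector $z$ can be almost as far from $q$ as the simplex allows. We prove that a Lipschitz *proper* loss nevertheless scores $z$ almost as well as $q$, whichever label occurs. The expected gap is $O(1/\sqrt n)$ in every dimension.

**Example.** Suppose a diagnostic model ranges over thousands of conditions, and its users have different costs for mistakes. For each patient, our recalibrator asks the model for $n$ random diagnoses. It then forecasts using the record of earlier patients who received the same $n$ answers. It needs neither the model's probabilities nor the users' losses.

**Contributions.** We obtain the following results.

- A single algorithm reaches calibration error $\epsilon$, and regret $\delta$ under all 1-Lipschitz proper losses, in $K^{O(1/\delta^2+1/\epsilon)}$ rounds (Theorem 1). An extension competes with exponentially many models (Corollary 1).
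- Every algorithm needs $K^{\Omega(1/\delta^2)}$ rounds, even for constant calibration error (Theorem 2).
- For any one bounded proper loss, the number of rounds is governed by a covering number of the loss (Theorem 3). This leads to a characterization of the symmetric losses that admit polynomial recalibration (Theorem 4).
- Under the log loss, the optimal regret per round is $(1-\epsilon/2)\log\frac{K}{e\log T}+o(1)$ for horizons $T$ from quasi-polynomial to subexponential (Theorem 5).

## 2 Background

Let $K\ge2$, let $\Delta$ be the set of distributions on $[K]$, and let $u$ be the uniform distribution. We identify each label with a vertex of $\Delta$. Logarithms are natural unless a base is shown.

### 2.1 Proper Losses

A loss assigns a cost $\ell(p,y)$ to a forecast $p\in\Delta$ and a label $y$. We write $\ell(p)\in\mathbb R^K$ for the vector of costs and $\ell(p,r)=\langle\ell(p),r\rangle$ for the expected cost under $r\in\Delta$.

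**Definition 1.** Let $H(r)=\ell(r,r)$ be the *Bayes risk* and let $D(r\|p)=\ell(p,r)-H(r)$. The loss is *proper* if $D\ge0$. It is *bounded* if its values lie in $[0,1]$. It is *$L$-Lipschitz* if $|\ell(p,y)-\ell(p',y)|\le L\|p-p'\|_1$ for all $p,p',y$.

We write $\mathcal L$ for the family of all 1-Lipschitz proper losses. Other Lipschitz constants are handled by scaling. The family contains the Brier loss $\frac12\|p-y\|_2^2$.

Every proper loss satisfies
$$D(r\|p)\le D(r\|p)+D(p\|r)=\langle\ell(p)-\ell(r),\,r-p\rangle. \tag{1}$$
Hence $D(r\|p)\le\|r-p\|_1$ for a bounded loss, and $D(r\|p)\le L\|r-p\|_1^2$ for an $L$-Lipschitz loss.

Conversely, a differentiable concave function $G$ on $\mathbb R^K$ is the Bayes risk of the proper loss
$$\ell_G(p,y)=G(p)+\langle\nabla G(p),y-p\rangle \tag{2}$$
(Savage 1971). Along a segment $p_\tau$, the derivative of $\ell_G(p_\tau,y)$ is $\langle\frac{d}{d\tau}\nabla G(p_\tau),y-p_\tau\rangle$. So if $\nabla G$ is $\beta$-Lipschitz in the Euclidean norm, then $\ell_G$ is $\sqrt2\beta$-Lipschitz.

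### 2.2 Calibration in Online Learning

The calibration error of forecasts $p_1,\dots,p_T$ is
$$C_T=\frac1T\sum_{p}\Big\|\sum_{t:\,p_t=p}(y_t-p)\Big\|_1 .$$
We call $TC_T$ the *total error*. If the rounds are split into groups, the total error is at most the sum of the groups' total errors. Each inner vector has coordinates summing to zero, so its norm is twice the mass of its positive part, and also twice that of its negative part.

We use the following known result as a black box.

**Lemma 1.** *For every $\eta\in(0,1]$ there are a horizon $T_0=K^{O(1/\eta)}$ and a randomized forecaster $F^{\rm cal}$ with $\mathbb EC_{T_0}\le\eta$ against every adaptive adversary. Its running time is $K^{O(1/\eta)}$.*

The algorithm is due to Fishelson and Mohri; see Tang (2027). Appendix A gives a proof of the exact form that we need.

## 3 Online Recalibration

In each round $t=1,\dots,T$:

1. Nature chooses a baseline forecast $q_t\in\Delta$ and a label $y_t$, knowing the past. It reveals $q_t$.
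2. The recalibrator outputs $p_t\in\Delta$, possibly at random.
3. Nature reveals $y_t$.

The regret under a loss $\ell$ is $R_T(\ell)=\frac1T\sum_t(\ell(p_t,y_t)-\ell(q_t,y_t))$.

**Definition 2.** An algorithm achieves *$(\epsilon,\delta)$-recalibration* for a family $\mathcal F$ of losses at horizon $T$ if, against every strategy of nature,
$$\mathbb EC_T\le\epsilon\qquad\text{and}\qquad\mathbb E\sup_{\ell\in\mathcal F}R_T(\ell)\le\delta .$$
We write $T^*(\mathcal F;\epsilon,\delta)$ for the least horizon at which this is possible.

All our upper bounds on $T^*$ also hold at every larger horizon. For bounded or Lipschitz losses, restarting every $T$ rounds gives the almost-sure asymptotic guarantees of Kuleshov and Ermon, by the strong law for bounded martingale differences.

## 4 Algorithms for Multiclass Recalibration

Algorithm 1 keeps one calibration subroutine per bucket. It differs from the algorithm of Kuleshov and Ermon in choosing the bucket at random.

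> **Algorithm 1: Recalibration with random buckets**
>
> **Require:** a set $Z\subset\Delta$ of $M$ buckets, and a rule that picks a distribution $\pi_t$ on $Z$ from $q_t$ and the past.
>
> 1. Give each bucket its own copy of $F^{\rm cal}$, restarted after every $T_0$ calls.
> 2. In round $t$, draw $z_t\sim\pi_t$.
> 3. Output the forecast $p_t$ of the copy in bucket $z_t$, and pass $y_t$ to that copy.

Our main rule is the *$n$-sample rule*, in which $z_t$ is the average of $n$ labels drawn independently from $q_t$. Its bucket set $Z_n$ has at most $K^n$ elements.

The analysis has two steps. The bucket $z_t$, viewed as a forecast, is nearly as accurate as $q_t$. The calibrated forecasts in a bucket are in turn nearly as accurate as the bucket itself.

### 4.1 Calibration and Accuracy

**Sampling under proper losses.** The first step is where the dimension disappears.

**Lemma 2 (Sampling preserves accuracy).** *Let $\ell$ be proper and $L$-Lipschitz, and let $z$ be the average of $n$ independent labels drawn from $q$. Then*
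$$\mathbb E\big[D(q\|z)+D(z\|q)\big]\le\frac{2L}n,\qquad \mathbb E\max_y\big(\ell(z,y)-\ell(q,y)\big)\le\frac{6L}{\sqrt n}.$$

*Proof.* Let $Y$ be the first label drawn. Form $z'$ from $z$ by replacing $Y$ with an independent copy. By symmetry, $\mathbb E\ell(z,z)=\mathbb E\ell(z,Y)$. By independence, $\mathbb E\ell(z,q)=\mathbb E\ell(z',Y)$. Since $\mathbb Ez=q$, identity (1) gives
$$\mathbb E[D(q\|z)+D(z\|q)]=\mathbb E\langle\ell(z),q-z\rangle=\mathbb E[\ell(z',Y)-\ell(z,Y)]\le 2L/n .$$

For the second claim, fix a label $y$, put $s=n^{-1/2}$, and let $w=(1-s)z+sy$. Properness gives $\ell(q,w)\ge H(w)$, so
$$\ell(z,w)-\ell(q,w)\le D(w\|z)\le4Ls^2 .$$
The left side equals $s(\ell(z,y)-\ell(q,y))-(1-s)D(z\|q)$. Therefore
$$\ell(z,y)-\ell(q,y)\le D(z\|q)/s+4Ls .$$
The right side does not depend on $y$, and its expectation is at most $6L/\sqrt n$. ∎

Properness is essential here. The function $p\mapsto\|p-u\|_1$ is 1-Lipschitz and vanishes at $u$, yet it is close to 2 on all of $Z_n$ when $n\ll K$.

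**From buckets to forecasts.** The second step adapts the argument of Kuleshov and Ermon to random buckets.

**Lemma 3.** *Let $\eta\in(0,1]$. Run Algorithm 1 with any rule and with a subroutine of error $\eta/3$, for $T\ge9KMT_0/\eta^2$ rounds. Then $\mathbb EC_T\le\eta$. If every $\ell\in\mathcal F$ is proper and satisfies $|\ell(p,y)-\ell(p',y)|\le B$ for all $p,p',y$, then also*
$$\mathbb E\sup_{\ell\in\mathcal F}\frac1T\sum_t\Big(\ell(p_t,y_t)-\mathbb E_{z\sim\pi_t}\ell(z,y_t)\Big)\le B\eta .$$

*Proof.* Let $E_z$ be the total error of the rounds in bucket $z$. At most $T/T_0+M$ runs of the subroutine are started. Imagine completing the unfinished runs with arbitrary labels. For any one run, nature and the rest of the algorithm form an adaptive adversary. Given that the run starts, its expected total error on completion is thus at most $\eta T_0/3$. At most $M$ runs are unfinished, and each has actual total error at most $2T_0$. Hence
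$$\mathbb E[TC_T]\le\mathbb E\sum_zE_z\le\eta T/3+3MT_0\le2\eta T/3 .$$

Properness gives $\langle\ell(p)-\ell(z),p\rangle\le0$. So for every $\ell\in\mathcal F$,
$$\sum_t\big(\ell(p_t,y_t)-\ell(z_t,y_t)\big)\le\sum_{z,p}\Big\langle\ell(p)-\ell(z),\sum_{t:\,z_t=z,\ p_t=p}(y_t-p)\Big\rangle\le B\sum_zE_z .$$

Finally, let $W_{z,y}=\sum_t\mathbb I\{y_t=y\}(\mathbb I\{z_t=z\}-\pi_t(z))$. These are martingales with $\sum_{z,y}\mathbb EW_{z,y}^2\le T$, and $\sum_zW_{z,y}=0$ for each $y$. Thus
$$\sum_t\big(\ell(z_t,y_t)-\mathbb E_{z\sim\pi_t}\ell(z,y_t)\big)=\sum_{z,y}\big(\ell(z,y)-\ell(u,y)\big)W_{z,y}\le B\sum_{z,y}|W_{z,y}| .$$
By Cauchy–Schwarz, the right side has expectation at most $B\sqrt{KMT}\le B\eta T/3$. Neither upper bound depends on $\ell$, and adding them proves the claim. ∎

Together, the two lemmas give our main result.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1]$. Algorithm 1 with the $n$-sample rule and $n=\lceil144/\delta^2\rceil$ achieves $(\epsilon,\delta)$-recalibration for $\mathcal L$ in*
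$$K^{O(1/\delta^2+1/\epsilon)}$$
*rounds. Its running time obeys a bound of the same form.*

*Proof.* Apply Lemma 3 with $B=2$, $M\le K^n$ and $\eta=\min\{\epsilon,\delta/4\}$. By Lemma 2, $\mathbb E_{z\sim\pi_t}\ell(z,y_t)\le\ell(q_t,y_t)+\delta/2$ in every round and for every $\ell\in\mathcal L$. The regret is therefore at most $2\eta+\delta/2\le\delta$. Lemma 1 bounds $T_0$ and the time per round. ∎

**Many baselines.** Lemma 2 also lets us compete with a large collection of models, even when the best model depends on the loss.

**Corollary 1.** *Suppose nature reveals $J$ baselines $q_t^1,\dots,q_t^J$ in each round, and let $R_T^j$ be the regret to the $j$-th. In $K^{O(1/\epsilon^2)}+O(\epsilon^{-2}\log J)$ rounds, one can guarantee $\mathbb EC_T\le\epsilon$ and $\mathbb E\max_j\sup_{\ell\in\mathcal L}R^j_T(\ell)\le\epsilon$.*

*Proof.* Take $Z=Z_n$. Each $\ell\in\mathcal L$ has a table of $KM$ values $\ell(z,y)-\ell(u,y)\in[-2,2]$. Choose $\mathcal L_0\subset\mathcal L$ of size at most $(5/\eta)^{KM}$ whose tables approximate all others within $\eta$.

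Run exponential weights (Cesa-Bianchi and Lugosi 2006) over the pairs $(\ell,j)\in\mathcal L_0\times[J]$. The gain of a pair in round $t$ is
$$\mathbb E_{z\sim\pi_t}\ell(z,y_t)-\mathbb E_{z'}\ell(z',y_t)\in[-2,2],$$
where $z'$ is the average of $n$ labels from $q_t^j$.

If $y_t$ had a known law $r$, then sampling $n$ labels from $r$ would make every pair's expected gain at most $2/n$, by the first part of Lemma 2. By the minimax theorem, some $\pi_t$ therefore keeps the weighted gain at most $2/n$ for every label. We use this $\pi_t$.

Every pair then has average gain at most $2/n+O(\sqrt{\log(J|\mathcal L_0|)/T})$. Passing from $\mathcal L_0$ to $\mathcal L$ adds $2\eta$. Replacing $z'$ by $q^j_t$ adds $6/\sqrt n$, and Lemma 3 adds $2\eta$. Take $\eta=\Theta(\epsilon)$ and $n=\Theta(1/\epsilon^2)$. ∎

### 4.2 Optimality of the Exponent

The lower bound hides a small perturbation of the loss around each baseline forecast. A recalibrator benefits from it only by staying close to the baseline. It then almost never repeats a forecast, so it cannot be calibrated.

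**Theorem 2.** *Let $0<\delta\le1/3200$ and $K\ge\delta^{-4}$. Then*
$$T^*(\mathcal L;\tfrac12,\delta)\ge K^{\Omega(1/\delta^2)}\qquad\text{and}\qquad T^*(\mathrm{Brier};\tfrac12,\delta)\ge K^{\Omega(1/\delta)} .$$

*Proof.* Let $s$ be an integer with $64\le s\le\sqrt K/4$, and let $T\le K^{s/4}$.

*The data.* A random $s$-subset of $[K]$ shares more than $s/2$ labels with a given one with probability at most $2^s(s/K)^{s/2}\le K^{-s/4}$. We can therefore greedily choose $s$-subsets $S_1,\dots,S_T$ whose pairwise intersections have size at most $s/2$. Let $q_t$ be uniform on $S_t$, and draw the labels $y_t\sim q_t$ independently. The open Euclidean balls $B_t$ of radius $\rho=1/(2\sqrt s)$ around the $q_t$ are disjoint.

*Calibration forces the forecasts out of the balls.* The rounds with $p_t\in B_t$ have pairwise distinct forecasts. Each such forecast has all entries at most $1/s+\rho\le1/\sqrt s$. If it is used at most $\sqrt s/2$ times, at least half of its mass lies on labels never seen with it, so it contributes at least 1 to the total error. At most $2T/\sqrt s\le T/4$ forecasts are used more often. Thus $\mathbb EC_T\le1/2$ implies
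$$\mathbb E\,|\{t:p_t\notin B_t\}|\ge T/4 . \tag{3}$$

The expected Brier regret is then at least $\rho^2/8=1/(32s)$. Taking $s=\lfloor1/(33\delta)\rfloor$ proves the second claim.

*The loss.* Let $v_t=y_t-q_t$, so that $\mathbb Ev_t=0$ and $\|v_t\|_2^2=1-1/s$. Define
$$\psi(x)=\frac\rho8\Big(1-\frac{\|x\|_2^2}{\rho^2}\Big)_+^2,\qquad g_t(x)=\langle v_t,x\rangle\psi(x),\qquad G(p)=-\|p\|_2^2-\sum_tg_t(p-q_t).$$
For $\|x\|_2<\rho$ we have $\|\nabla\psi\|_2\le1/2$ and $\|\nabla^2\psi\|_{\rm op}\le1/\rho$, so $\|\nabla^2g_t\|_{\rm op}\le2$. Both $g_t$ and its gradient vanish for $\|x\|_2\ge\rho$. Since the balls are disjoint, $G$ is concave with a 4-Lipschitz gradient. By (2), $\ell_G/6\in\mathcal L$.

*The regret.* Fix $t$, and let $G_{-t}$ be $G$ with the term $g_t$ removed. This function is also concave, and the pair $(G_{-t},p_t)$ is independent of $y_t$. The expected regret in round $t$ under $\ell_{G_{-t}}$ is therefore nonnegative.

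The removed term adds $-g_t(x)-\langle\nabla g_t(x),v_t-x\rangle$ to the loss of the forecast $q_t+x$. Terms linear in $v_t$ have mean zero, so for fixed $x$ this addition has mean
$$-(1-1/s)\psi(x)-\mathbb E\big[\langle v_t,x\rangle\langle v_t,\nabla\psi(x)\rangle\big]\ \ge\ -(1-1/s)\psi(x).$$
The inequality holds because $\nabla\psi(x)$ is a nonpositive multiple of $x$. It is an equality at $x=0$.

Given $p_t$, the expected regret in round $t$ is thus at least $(1-1/s)(\psi(0)-\psi(p_t-q_t))$. This quantity is always nonnegative, and it equals $(1-1/s)\rho/8$ when $p_t\notin B_t$. By (3),
$$\mathbb ER_T(\ell_G/6)\ge\frac16\cdot\frac14\cdot\frac{63}{64}\cdot\frac1{16\sqrt s}>\frac1{400\sqrt s}.$$
Taking $s=\lfloor(400\delta)^{-2}\rfloor$ proves the first claim. ∎

By averaging, one fixed label sequence and one fixed loss already cause this regret. The bound therefore applies to every algorithm that does not know the loss, even if it is evaluated on one loss at a time.

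## 5 Which Losses Admit Efficient Recalibration

We now fix a single proper loss that is known to the algorithm. It need not be continuous.

**Codebooks.** The relevant quantity is the number of forecasts needed to act almost optimally under every belief.

**Definition 3.** A *$\delta$-codebook* is a set $\mathcal C\subset\Delta$ with $\min_{c\in\mathcal C}D(r\|c)\le\delta$ for all $r\in\Delta$. Let $N(\delta)$ be the least size of a $\delta$-codebook.

For a bounded loss and $\delta>0$, this size is finite by (1). For an $L$-Lipschitz loss, Lemma 2 gives
$$N(\delta)\le K^{\lceil2L/\delta\rceil}. \tag{4}$$

**Theorem 3.** *For every bounded proper loss $\ell$, every $\epsilon\in(0,1]$ and every $\delta>0$,*
$$T^*(\ell;\epsilon,\delta+\epsilon)\le N(\delta)\,K^{O(1/\epsilon)},\qquad T^*(\ell;\epsilon,\delta)\ge N(\delta+9\epsilon)-(K/\epsilon)^{O(1/\epsilon)} .$$

*Proof.* For the upper bound, let $Z$ be a smallest $\delta$-codebook. For every $r$, some $z\in Z$ has $\ell(z,r)\le H(r)+\delta\le\ell(q_t,r)+\delta$. By the minimax theorem, some $\pi_t$ has $\mathbb E_{z\sim\pi_t}\ell(z,y)\le\ell(q_t,y)+\delta$ for all $y$. Apply Lemma 3 with $B=1$ and $\eta=\epsilon$.

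For the lower bound, put $\delta'=\delta+9\epsilon$. We may assume $\delta'<1$, since otherwise $N(\delta')=1$. Let $m=\lceil2/\epsilon\rceil$ and $n=\lceil m/\epsilon\rceil$. Let $\mathcal W$ consist of the distributions with at most $m$ nonzero entries, all multiples of $1/n$. Then $|\mathcal W|\le(K(n+1))^m=(K/\epsilon)^{O(1/\epsilon)}$.

Suppose $T+|\mathcal W|\le N(\delta')$. Then $\mathcal W\cup\{p_1,\dots,p_{t-1}\}$ is never a $\delta'$-codebook. Nature picks $q_t$ with $D(q_t\|c)>\delta'$ for all $c$ in this set, and draws $y_t\sim q_t$.

This $q_t$ has mass at least $\delta'/4$ outside every set $A$ of at most $m$ labels. Otherwise we could round its entries in $A$ down to multiples of $1/n$ and move all other mass to one label of $A$. That would give $c\in\mathcal W$ with $D(q_t\|c)\le\|q_t-c\|_1\le\delta'/2+2m/n\le\delta'$.

Call round $t$ *fresh* if $p_t$ has not been used before. Call it *surprising* if it is fresh and $p_t(y_t)<1/m$. At most $m$ entries of $p_t$ reach $1/m$, so a fresh round is surprising with probability at least $\delta'/4$.

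If the forecast of a surprising round is used at most $m/2$ times, its error in coordinate $y_t$ is at least $1/2$. It then contributes at least 1 to the total error. At most $2T/m\le\epsilon T$ forecasts are used more often. So if $\mathbb EC_T\le\epsilon$, the expected number of surprising rounds is at most $2\epsilon T$, and the expected number of fresh rounds is at most $8\epsilon T/\delta'$.

The conditional expected regret in round $t$ is $D(q_t\|p_t)\ge0$, which exceeds $\delta'$ unless the round is fresh. Hence $\mathbb ER_T(\ell)\ge\delta'-8\epsilon>\delta$. ∎

A loss in $\mathcal L$ becomes bounded after subtracting a function of $y$ and halving. By (4) and Theorem 3, a *known* Lipschitz loss therefore needs only $K^{O(1/\delta+1/\epsilon)}$ rounds. Theorem 2 shows that the dependence on $\delta$ is optimal.

**Lipschitz losses are the only easy ones.** Call a loss *symmetric* if its Bayes risk is unchanged when the labels are permuted.

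**Theorem 4.** *For each $K\ge2$, let $\ell_K$ be a bounded symmetric proper loss on $K$ classes, with Bayes risk $H_K$. The following are equivalent.*

1. *For every $\epsilon>0$, $T^*(\ell_K;\epsilon,\epsilon)$ is bounded by a polynomial in $K$.*
2. *For every $\gamma>0$ there is $\eta>0$, independent of $K$, such that $\|r-r'\|_\infty\le\eta$ implies $|H_K(r)-H_K(r')|\le\gamma$.*
3. *For every $\gamma>0$ there is $L$, independent of $K$, such that $H_K$ is uniformly within $\gamma$ of the Bayes risk of an $L$-Lipschitz proper loss.*

*Without symmetry, conditions 1 and 3 remain equivalent if we allow $T^*\le\exp(\mathrm{polylog}\,K)$ and $L\le\mathrm{polylog}\,K$.*

The proof is in Appendix B. Its main step shows that a symmetric loss with a polynomial codebook can barely depend on how mass is spread among the unlikely labels.

Condition 2 is easy to check. It holds for the Brier, spherical and misclassification losses, and for top-$k$ error with fixed $k$. It fails for top-$k$ error when $k\to\infty$ and $k\le K/2$, because the uniform distributions on $k$ and on $2k$ labels have Bayes risks $0$ and $1/2$.

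**The log loss.** For $\ell(p,y)=-\log p(y)$ we can compute the cost of calibration. Here nature must choose labels with $q_t(y_t)>0$.

**Theorem 5.** *Let $K\to\infty$, with $\log^3K\le\log T=o(K)$ and $(\log K)^{-3/2}\le\epsilon\le2$. The optimal regret $\delta$ for $(\epsilon,\delta)$-recalibration under the log loss at horizon $T$ is*
$$\Big(1-\frac\epsilon2\Big)\log\frac{K}{e\log T}+o(1).$$
*The same value is a lower bound at every shorter horizon, even for i.i.d. data with $y_t\sim q_t$.*

The proof is in Appendix C. When $\epsilon=o(1/\log K)$, the theorem says that calibration multiplies the baseline's perplexity by $(1+o(1))K/(e\log T)$ in the worst case. For any fixed $\epsilon<2$, bounded regret requires $e^{\Omega(K)}$ rounds.

**Convergence rates.** The table summarizes the picture for a small fixed $\epsilon=\delta$ and large $K$.

| Accuracy to be preserved | Rounds needed | Source |
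|---|---|---|
| None (calibration alone) | $K^{\Theta(1/\epsilon)}$ | Earlier work (Section 6) |
| One known loss in $\mathcal L$, worst case | $K^{\Theta(1/\epsilon)}$ | Theorems 2 and 3 |
| All losses in $\mathcal L$ | $K^{\Theta(1/\epsilon^2)}$ | Theorems 1 and 2 |
| Top-$k$ error, $k\to\infty$, $k\le K/2$ | Not polynomial | Theorem 4 |
| Log loss | $e^{\Omega(K)}$ | Theorem 5 |

## 6 Previous Work

Calibration against an adversary is due to Foster and Vohra (1998). Kuleshov and Ermon (2017) introduced online recalibration and the bucketing reduction behind Lemma 3. For binary labels, Okoroafor, Kleinberg and Sun (2024) improved the rates, and Hu, Tian and Yang (2026a) found the optimal horizon for $(\epsilon,\epsilon^2)$-recalibration. Calibeating (Foster and Hart 2023; 2026) is a closely related goal.

For $K$ classes, Chen et al. (2026) combine calibration with low Brier regret to a reference algorithm. Hu, Tian and Yang (2026b) study multiclass omniprediction, the task of competing with many models under many losses (Gopalan et al. 2022). Both obtain bounds exponential in $K$. Corollary 1 gives a polynomial bound for online omniprediction with Lipschitz proper losses. In the batch setting, Gopalan, Hu and Rothblum (2024) reach polynomial time by weakening the notion of calibration.

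Without a baseline, Peng (2025) and Fishelson et al. (2025) achieved calibration in polynomially many rounds. Fishelson and Mohri reduced the exponent to $O(1/\epsilon)$, and Zou proved a matching lower bound for the simplex. We cite both 2026 results through Tang (2027). These calibration guarantees place no requirement on accuracy relative to a given model.

Several of our tools are classical. Sparse approximation by sampling goes back to Maurey (Pisier 1981) and appears for smooth functions on the simplex in Clarkson (2010). Maurey's argument already gives a polynomial net for losses that are Lipschitz in the Euclidean norm; no such net exists in $\ell_1$. Lemma 2 combines replace-one stability (Bousquet and Elisseeff 2002) with a one-sided form of the usual co-coercivity argument for smooth convex functions. Truthful baselines placed on a net appear in the binary lower bounds of Collina et al. (2026) and Hu, Tian and Yang (2026a).

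## 7 Discussion and Conclusion

**Computational hardness.** The case for an exponential barrier rested on the PPAD-hardness result of Hazan and Kakade (2012). That result concerns algorithms polynomial in both $K$ and $1/\epsilon$, so it does not conflict with Theorem 1. Our lower bounds use no complexity assumption.

**Limitations.** The polynomial in Theorem 1 has high degree, and Theorem 2 shows that the degree must grow as $1/\delta^2$. Corollary 1 and Theorems 3–5 count rounds and do not bound running time. Our lower bounds group rounds by the entire forecast vector, and they do not cover weaker requirements such as one-vs-all calibration.

**Conclusion.** Properness determines whether a loss can be preserved by recalibration. For bounded symmetric losses, Lipschitz approximability determines whether it can be preserved in polynomially many rounds. For the Lipschitz proper losses themselves, a number of sampled labels independent of $K$ is enough to preserve all of them at once.

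## Appendix A: Proof of Lemma 1

We follow Tang's variant of the Fishelson–Mohri algorithm. We use one fact from analysis: for $1<\alpha\le2$, the map $(a_i)_i\mapsto(\sum_{i\ne j}a_i/(i-j))_j$ has norm at most $4/(\alpha-1)$ on $\ell^\alpha(\mathbb Z)$ (Bañuelos and Kwaśnicki 2019).

Split $T_0=Qb$ rounds into $Q$ batches of length $b$. Let $u+d_i$ be the average label in batch $i$, and let $h=\sum_{i\le Q}1/i$. For $1\le j<Q$, put $m_j=\sum_{j<i\le Q}1/(i-j)$, and let $v_j$ be an $\ell_1$-nearest point of $\Delta$ to
$$\tilde v_j=u+\frac1{m_j}\sum_{i<j}\frac{d_i}{j-i}.$$
In each round of batch $i$, independently output $v_j$ with probability $1/(h(i-j))$ for $j<i$. Output $u$ with the remaining probability.

First replace the indicator of each of these $Q$ options by its probability. The option $u$ has total weight $T_0/h$, so its error is at most $2T_0/h$. The error of option $v_j$ is $(bm_j/h)\|f_j-v_j\|_1$, where
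$$f_j=u+\frac1{m_j}\sum_{i>j}\frac{d_i}{i-j}\in\Delta .$$
Since $\|f_j-v_j\|_1\le2\|f_j-\tilde v_j\|_1$, these errors sum to at most
$$\frac{2b}h\sum_j\Big\|\sum_{i\ne j}\frac{d_i}{i-j}\Big\|_1\le\frac{2b}h(QK)^{1-1/\alpha}\cdot\frac4{\alpha-1}\cdot2Q^{1/\alpha}\le\frac{32\,T_0\log_2K}h .$$
Here we used Hölder's inequality, the norm bound in each coordinate, $\|d_i\|_\alpha\le2$, and $\alpha=1+1/\log_2K$.

For each option, restoring the indicators adds a vector martingale. Its expected squared Euclidean norm is at most twice the option's total weight. By Cauchy–Schwarz, these martingales add at most $\sqrt{2KQT_0}$ to the expected total error. Hence
$$\mathbb EC_{T_0}\le\frac{2+32\log_2K}{\log Q}+\sqrt{2K/b}.$$
Take $Q=K^{O(1/\eta)}$ and $b=\lceil8K/\eta^2\rceil$. ∎

## Appendix B: Proof of Theorem 4

We drop the subscript $K$. By Theorem 3, condition 1 holds if and only if $N(\gamma)$ is polynomial in $K$ for every $\gamma>0$. The function $H$ is a minimum of linear functions with coefficients in $[0,1]$, so it is concave and 1-Lipschitz in $\ell_1$.

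**1 implies 2.** Fix $\gamma\in(0,1)$ and a constant $a$ such that every $K$ has a $\gamma$-codebook $\mathcal C$ of size at most $K^a$. Fix an integer $m>4a/\gamma$.

*Claim.* The following holds for all $K\ge K_0(a,\gamma)$. Let $U$ be a set of at least $K/2$ labels, and let $r\in\Delta$ have $r(k)\le1/m$ on $U$. Let $\bar r$ be obtained from $r$ by averaging its entries in $U$. Then
$$H(\bar r)-4\gamma\le H(r)\le H(\bar r).$$

The right inequality follows from concavity and symmetry. For the left one, put $w=r(U)$ and $j=\lceil\sqrt K\rceil$. For a $j$-subset $A\subset U$, let $r^A$ agree with $r$ outside $U$ and spread the mass $w$ uniformly on $A$. By symmetry, $h=H(r^A)$ does not depend on $A$. We compare both $\bar r$ and $r$ with $r^A$. The two tail bounds below hold for sampling without replacement (Hoeffding 1963).

First choose $A$ at random. For each $c\in\mathcal C$,
$$\Pr\big[\ell(c,r^A)<\ell(c,\bar r)-\gamma\big]\le e^{-2\gamma^2j}<K^{-a}.$$
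So some $A$ satisfies $\ell(c,r^A)\ge H(\bar r)-\gamma$ for every $c$. Since $\mathcal C$ is a $\gamma$-codebook, $h\ge H(\bar r)-2\gamma$.

Next, for each $c$, let $A_c$ be the $j$ labels of $U$ on which $\ell(c,\cdot)$ is smallest. Let $\theta_c$ be the largest of these $j$ values, and let $b_c=\sum_{k\notin U}r(k)\ell(c,k)$. Then
$$b_c+w\theta_c\ge\ell(c,r^{A_c})\ge h .$$
Obtain $r^\sigma$ from $r$ by permuting its entries in $U$ at random. The mass $r^\sigma(A_c)$ is a sum of sampled values in $[0,1/m]$, with mean $\mu\le j/|U|\le4/\sqrt K$. The multiplicative Chernoff bound gives, for large $K$,
$$\Pr\big[r^\sigma(A_c)>\gamma\big]\le(e\mu/\gamma)^{\gamma m}\le K^{-\gamma m/4}<K^{-a}.$$
So some permutation has $r^\sigma(A_c)\le\gamma$ for every $c$. For this permutation and every $c$,
$$\ell(c,r^\sigma)\ge b_c+(w-\gamma)\theta_c\ge h-\gamma .$$
Therefore $H(r)=H(r^\sigma)\ge h-2\gamma\ge H(\bar r)-4\gamma$, which proves the claim.

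Now let $\|r-r'\|_\infty\le\eta$, and enlarge $K_0$ so that $K_0\ge4m$. Let $U$ be the set of labels on which both $r$ and $r'$ are at most $1/m$. It omits at most $2m$ labels, so $\|\bar r-\bar r'\|_1\le4m\eta$. For $K\ge K_0$, the claim gives $|H(r)-H(r')|\le4\gamma+4m\eta$. For $K<K_0$, the difference is at most $K_0\eta$. Both bounds are at most $5\gamma$ for small enough $\eta$, and $\gamma$ was arbitrary.

**2 implies 3.** Given $\gamma$, take $\eta$ from condition 2 and define
$$G(x)=\max_{r\in\Delta}\big(H(r)-\|x-r\|_2^2/\eta^2\big),\qquad x\in\mathbb R^K .$$
This Moreau envelope is concave, and its gradient is $(2/\eta^2)$-Lipschitz (Moreau 1965). For $x\in\Delta$, the maximizer lies within Euclidean distance $\eta$ of $x$, because $0\le H\le1$. Hence $H\le G\le H+\gamma$ on $\Delta$. By (2), the loss $\ell_G$ satisfies condition 3 with $L=3/\eta^2$.

**3 implies 1.** Let $\ell'$ be an $L$-Lipschitz proper loss whose Bayes risk $H'$ is within $\gamma$ of $H$. Let $\mathcal C'$ be a $\gamma$-codebook for $\ell'$ satisfying (4), and let $\mathcal C$ be any finite $\gamma$-codebook for $\ell$.

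For each $c'\in\mathcal C'$ and each $r$, we have $\min_{c\in\mathcal C}\ell(c,r)\le\ell'(c',r)+2\gamma$. By the minimax theorem, some convex combination of the vectors $\ell(c)$ is coordinatewise at most $\ell'(c')+2\gamma$. By Carathéodory's theorem, it needs at most $K+1$ elements of $\mathcal C$.

Keep these elements for every $c'$. For any $r$, one of the kept elements has
$$\ell(c,r)\le\min_{c'\in\mathcal C'}\ell'(c',r)+2\gamma\le H(r)+4\gamma .$$
Thus
$$N(4\gamma)\le(K+1)K^{\lceil2L/\gamma\rceil}. \tag{5}$$

**Without symmetry.** Inequality (5) did not use symmetry, so a polylogarithmic $L$ gives a quasi-polynomial $N$. Conversely, take a smallest $\gamma$-codebook $\mathcal C$, put $\beta=\log(2|\mathcal C|)/\gamma$, and let
$$G(r)=-\beta^{-1}\log\sum_{c\in\mathcal C}e^{-\beta\ell(c,r)} .$$
This function is concave and lies within $\gamma$ of $H$ on $\Delta$. Each entry of its Hessian is $-\beta$ times a covariance of $[0,1]$-valued variables. The derivative formula after (2) then shows that $\ell_G$ is $2\beta$-Lipschitz. Theorem 3 converts between $N$ and $T^*$ in both directions. ∎

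## Appendix C: Proof of Theorem 5

Let $s=\lceil\log T\rceil$ and $\Lambda=\log(K/(es))$. It suffices to show that the optimal regret is $(1-\epsilon/2)\Lambda+o(1)$.

**Lower bound.** This part uses only that the horizon $T$ is at most $e^s$. Let $S_t$ be independent uniformly random $s$-subsets of $[K]$. Let $q_t$ be uniform on $S_t$, and draw $y_t\sim q_t$. Let $F$ be the number of fresh rounds, as defined in the proof of Theorem 3.

If the forecast of a fresh round $t$ is used at most $\sqrt s$ times, it contributes at least $2(1-\sqrt s\,p_t(y_t))$ to the total error. At most $T/\sqrt s$ forecasts are used more often. So
$$TC_T\ge\sum_{t\text{ fresh}}2\big(1-\sqrt s\,p_t(y_t)\big)-2T/\sqrt s .$$
Since $\mathbb E\,p_t(y_t)\le1/s$, the condition $\mathbb EC_T\le\epsilon$ implies $\mathbb EF/T\le\epsilon/2+2/\sqrt s$.

For any fixed $p\in\Delta$, Maclaurin's inequality gives $\mathbb E\prod_{k\in S_t}Kp(k)\le1$. The set $S_t$ is independent of the earlier forecasts, so
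$$X_t=e^{-s}\sum_{t'<t}\ \prod_{k\in S_t}Kp_{t'}(k)$$
has mean at most 1. The conditional expected regret in round $t$ is $\mathrm{KL}(q_t\|p_t)\ge0$. If the round is not fresh, then
$$\mathrm{KL}(q_t\|p_t)=\log\frac Ks-\frac1s\log\prod_{k\in S_t}Kp_t(k)\ge\Lambda-\frac{\log X_t}s\ge\Lambda-\frac{X_t}s .$$
Hence $\mathbb ER_T\ge(1-\epsilon/2-2/\sqrt s)\Lambda-1/s$. Because $s\ge\log^3K$, this is $(1-\epsilon/2)\Lambda-o(1)$.

**A codebook.** Fix $\xi\in(0,1)$. Let $m\le K/e$ be the largest integer with $m\log(K/m)\le(1-\xi)s$. Put $\lambda=\log(K/m)$ and $g=\lceil\lambda\rceil$. Then $\lambda\to\infty$ and $m\lambda=(1-\xi-o(1))s$.

Given $r\in\Delta$, let $A$ be its $m$ most likely labels and let $w=r(A)$. Round the entries of $r$ in $A$, and the number $1-w$, up to multiples of $1/(g(m+1))$. Spread the rounded value of $1-w$ uniformly over $[K]$, add the rounded entries, and normalize to obtain a codeword $c$. The number of possible codewords is at most
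$$(eK/m)^m\,(e(g+2))^{m+1}=e^{(1-\xi+o(1))s}.$$

The normalizing constant is at most $1+1/g$, and the entries of $r$ outside $A$ are at most $w/m$. If $w=1$, then $\mathrm{KL}(r\|c)\le1/g$. Otherwise, with $x=w/(1-w)$,
$$\mathrm{KL}(r\|c)\le\frac1g+(1-w)\log\frac{Kw}{m(1-w)}=\frac1g+\frac{\lambda+\log x}{1+x}.$$
Let $b=\lambda-\log\lambda-1$. The inequality $\log x\le bx-1-\log b$ bounds the last fraction by $\max\{b,\lambda-1-\log b\}=b+o(1)$. Since $b=\log(K/(em\lambda))$, every $r$ has a codeword with
$$\mathrm{KL}(r\|c)\le\Lambda'=\Lambda-\log(1-\xi)+o(1).$$

**Reduction to a bounded loss.** Put $\eta=\frac13(\log K)^{-3/2}$. For $p\in\Delta$, define $\hat p(k)=\max\{\eta/K,\theta p(k)\}$, where $\theta\in[1-\eta,1]$ is chosen so that $\hat p\in\Delta$. By the KKT conditions, $\hat p$ minimizes the expected log loss under $p$ among distributions with all entries at least $\eta/K$. Hence $\hat\ell(p,y)=-\log\hat p(y)$ is proper, with values in $[0,B]$ for $B=\log(K/\eta)$.

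Since $\hat p\ge(1-\eta)p$, we have $\|\hat p-p\|_1\le2\eta$ and $\hat\ell(p,y)\le-\log p(y)+2\eta$. The Bayes risk of $\hat\ell$ is at least the Shannon entropy. Our codewords therefore form a $(\Lambda'+2\eta)$-codebook for $\hat\ell$.

Apply the upper bound of Theorem 3 to $\hat\ell/B$ with calibration error $\eta$, and report $\hat p_t$ in place of $p_t$. The calibration error is at most $3\eta$. The log-loss regret is at most $\Lambda'+4\eta+B\eta=\Lambda'+o(1)$. For large $K$, the number of rounds required is
$$\exp\big((1-\xi+o(1))s+O(\log^{5/2}K)\big)\le\eta T .$$

**Using the calibration budget.** Output $q_t$ itself in the first $\lfloor(\epsilon-3\eta)T/2\rfloor$ rounds. These rounds have zero regret and add at most $\epsilon-3\eta$ to $C_T$. Run the algorithm above on the remaining rounds, of which there are at least $\eta T$. The calibration error is at most $\epsilon$. Since $\eta\Lambda'\to0$, the regret is at most $(1-\epsilon/2)\Lambda'+o(1)$. Letting $\xi\to0$ completes the proof. ∎
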